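# A short proof of convergence for cautious constraint promotion in Optimality Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Magri (2011) showed that an online learner for Optimality Theory (OT) that uses his cautious promotion/demotion rule makes only finitely many updates on data consistent with some OT grammar. This paper derives that theorem, for any initial ranking values and any order of the data, from one short induction. The induction shows that a constraint which is re-ranked forever must climb to infinity. That cannot happen, because the rule never increases the sum of the ranking values.

**Keywords:** Optimality Theory; Phonotactics; Error-driven learning; Convergence.

## Description of the model

A child who pronounces *stop* as *top* has yet to master the initial clusters of English. In OT (Prince & Smolensky, 2004), this is a matter of priorities. The child ranks a constraint against clusters above a constraint against deletion, and adults do the opposite. An *online* learner repairs such a ranking in small steps, one error at a time. Since one repair can undo another, why should the process ever end?

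Let the constraints be $C_1,\dots,C_n$. The learner stores a real *ranking value* $\theta_k$ for each $C_k$, a larger value meaning a higher rank. The initial values are arbitrary. Each piece of data compares an intended *winner*, such as *stop*, with a *loser*, such as *top*. It thereby determines two disjoint sets: the *winner-preferring constraints* (WPCs) and the *loser-preferring constraints* (LPCs).

An LPC $C_k$ is *undominated* if $\theta_k\ge\theta_h$ for every WPC $C_h$. The current ranking can prefer the loser only if there is such an LPC. When it makes this error, the learner of Magri (2011) performs the *cautious* update (1), where $w$ is the number of WPCs.

(1) a. Subtract $1$ from the value of every undominated LPC.
  b. Add $1/w$ to the value of every WPC.

The treatment of ties is immaterial below. All that matters is that an update demotes at least one LPC, and only undominated ones.

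The data are *consistent* with an OT grammar if there is a single total ranking under which, in every piece of data, each LPC is outranked by some WPC. I number the constraints so that this ranking, unknown to the learner, is $C_1\gg\dots\gg C_n$. Consistency then reads as (2). In particular, $w\ge1$ at every update.

(2) Whenever $C_k$ is an LPC, some $C_h$ with $h<k$ is a WPC.

The learner *converges* if it performs only finitely many updates. Its final ranking values then produce no error on any later piece of data. This paper gives a simpler proof of Magri's convergence result, his Theorem 1. His Theorem 2, on the restrictiveness of the final grammar in certain segmental typologies, is a separate result that I do not treat.

## Convergence

Learning by demotion alone converges on consistent data (Tesar & Smolensky, 1998). The rule of Boersma (1997), which also promotes every WPC by a full step, need not converge (Pater, 2008). The cautious rule lies between the two.

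**Theorem 1** (Magri, 2011) *For any initial ranking values and any sequence of data consistent with some OT grammar, the online learner with rule (1) performs only finitely many updates.* ■

The proof uses three properties of an update, each read directly off the definitions.

(3) a. A promotion adds at least $1/n$, and a demotion subtracts $1$.
  b. If $C_k$ is demoted, then some $C_h$ with $h<k$ is promoted, and $\theta_k\ge\theta_h$ just before the update.
  c. The sum $\theta_1+\dots+\theta_n$ does not increase.

Property (3a) holds because $w\le n$. Property (3b) is (2) together with the definition of "undominated". Property (3c) holds because the promotions total $1$ and the demotions total at least $1$. Say that a constraint *moves* when it is promoted or demoted.

**Fact 1** *On consistent data, if $C_k$ moves infinitely often under rule (1), then $\theta_k\to+\infty$.* ■

*Proof.* Use induction on $k$, assuming the claim for all $h<k$ (an empty assumption when $k=1$). Fix any number $B$. From some time on, each $C_h$ with $h<k$ either no longer moves or stays above $B+1$. From that time on, (3b) allows $C_k$ to be demoted only from above $B+1$. So while $\theta_k\le B$, every move of $C_k$ is a promotion by at least $1/n$. As $C_k$ moves infinitely often, it gets above $B$. It then stays above $B$, since a demotion from above $B+1$ lands above $B$. As $B$ was arbitrary, $\theta_k\to+\infty$. □

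*Proof of Theorem 1.* If there were infinitely many updates, some constraints would move infinitely often. Their values would tend to $+\infty$ by Fact 1, and all other values would eventually be constant. The sum of the values would thus tend to $+\infty$, contradicting (3c). □

This completes the proof. Its ingredients have a history. Using (3b) to reason down the target ranking is the idea behind Tesar and Smolensky's (1998) lower bound on the position of each constraint. Observation (3c) is Magri's (2011). What I add is the choice of Fact 1 as the statement to be carried through the induction, which I have not seen elsewhere. That choice removes the machinery of the three earlier approaches known to me.

The first approach is the original proof (Magri, 2011). It adapts Tesar and Smolensky's lower bound, deduces an upper bound, and confines the learner to finitely many points of a lattice. It must then show that no point is visited twice. To this end, it puts the data in block form and proves that the update vectors are conically independent. The proof above needs neither of the two bounds, nor the lattice, nor any argument against loops.

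The second approach (Magri, 2010, 2013) obtains convergent promotion/demotion rules by translating the ranking problem into a weighting problem in Harmonic Grammar and importing the convergence theory of the Perceptron. The proof above needs no weights, norms or margins, and it invokes no other theorem.

The third approach (Magri, 2012) is short, but applies only to *calibrated* rules, whose total promotion is strictly smaller than their total demotion. There the sum of the values drops at each update, and Tesar and Smolensky's lower bound limits the number of drops. That argument does not give Theorem 1, because rule (1) leaves the sum unchanged whenever exactly one constraint is demoted. The proof above does not need the sum to drop at all.

The new argument also shows where caution matters. The proof of Fact 1 uses only (3a) and (3b). It therefore applies unchanged to the incautious rule that demotes the undominated LPCs by $1$ and promotes every WPC by $1$. If that rule fails to converge on consistent data, every constraint that keeps moving must climb to $+\infty$. For this version of Boersma's rule, upward drift of the kind Pater (2008) observed is thus the only possible failure. Dividing the promotion by $w$ secures (3c), which excludes that drift.

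Theorem 1 does not assert a numerical bound on the number of updates, and the induction does not supply one. A bound is implicit in the original proof, however, by counting lattice points. For readers who want one, the Appendix gives a short independent calculation. Nothing above depends on it.

**Fact 2** *Let $\theta^0_1,\dots,\theta^0_n$ be the initial ranking values and let $m$ be the smallest of them. On consistent data, rule (1) performs at most $n^nX$ updates, where*

$$X=\frac{n(n-1)}{2}+\sum_{k=1}^n(\theta^0_k-m).\qquad ■$$

## Appendix: proof of Fact 2

The calculation combines two known devices: Tesar and Smolensky's (1998) lower bound, which I reprove, and the encoding of a ranking by exponentially spaced weights (Prince & Smolensky, 2004; Magri, 2013).

*Proof.* Put $x_k=\theta_k-m+k-1$. Initially these numbers are nonnegative and sum to $X$. They remain nonnegative. Indeed, if $C_k$ is demoted and $h$ is as in (3b), then in terms of the values before the update, the new value of $x_k$ is

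$$\theta_k-m+k-2\;\ge\;\theta_h-m+h-1\;=\;x_h\;\ge\;0.$$

By (3c), their sum remains at most $X$. Hence the quantity

$$\Phi=\sum_{k=1}^n n^{n-k}x_k$$

always lies between $0$ and $n^{n-1}X$.

Consider any update. It involves at least one LPC and one WPC, so $1\le w\le n-1$. Let $C_j$ be the constraint of smallest index that moves. By (3b), $C_j$ is promoted. Each constraint of larger index loses at most $1$, so $\Phi$ grows by at least

$$\frac{n^{n-j}}{n-1}-\sum_{k=j+1}^n n^{n-k}\;=\;\frac{n^{n-j}}{n-1}-\frac{n^{n-j}-1}{n-1}\;=\;\frac1{n-1}.$$

There are therefore at most $(n-1)\,n^{n-1}X\le n^nX$ updates. □
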